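# Calibration without binning: random scores, level sets and dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gupta, Podkopaev and Ramdas showed that no injective post-hoc method can calibrate a continuous score without distributional assumptions. For a fixed score, even knowing the feature distribution does not help. Learnt scores, however, are random. We determine exactly when this randomness removes the obstruction, with no assumption on the law of the label given the features. For every random score we find the limit of the minimax squared calibration error of injective methods. For generic scores the limit is one quarter of the probability that the score re-identifies its input. For generic linear scores of nonatomic features, it is zero if the features have dimension above one, and maximal if they have dimension below one. With Gaussian weights and $s$-dimensional features, the minimax expected calibration error has order $n^{-(s-1)/(2s)}$. For ridge logistic regression in $d$ dimensions, trained and calibrated on $n$ points each with no added noise, it has order $n^{-(d-1)/(4d)}$. We also give a fully distribution-free procedure whose resolution can grow without limit using only additional unlabeled data.

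## 1 Introduction

Consider a feature $X$ in a Polish space $\mathcal X$, a label $Y\in\{0,1\}$ and a score $f:\mathcal X\to\mathbb R$. The *calibration curve* of $f$ is $z\mapsto\mathbb E[Y\mid f(X)=z]$. A post-hoc calibration method learns a map $m$ and predicts $h=m\circ f$, aiming for
$$\mathbb E[Y\mid h(X)]\approx h(X).\tag{1}$$
An injective $m$ keeps all the information in $f$, whereas binning discards some of it.

Gupta, Podkopaev and Ramdas [10, Theorem 3] proved that no injective method guarantees (1) for all scores and distributions, and concluded that some form of binning is needed. They located the boundary of what is possible in the size of the range of $f$, which puts logistic regression and neural networks on the wrong side. Two natural relaxations fail:

- If the score is fixed, the obstruction remains when the feature distribution is known, because labels can oscillate across the level sets of the score [14, Section 2.2].
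- If the feature distribution is arbitrary, it remains when the score is learnt from data [19, Theorem 4.1].

We show that the two relaxations succeed together. The level sets of different draws of a random score cross each other. If the features are spread along these sets, then labels that oscillate across the level sets of one draw average out along those of most others. The right criterion is the shape of the level sets, and we find it exactly.

**Post-hoc setup with a random score.** A distribution $P$ consists of a feature law $\mu$ and a *labeling* $\eta(x)=P(Y=1\mid X=x)$. Throughout, $\eta$ is an arbitrary measurable function into $[0,1]$. The score is $F=F_W$, where the *weights* $W$ take values in a standard Borel space and $(w,x)\mapsto F_w(x)\in\mathbb R$ is measurable. The calibration data $\mathcal D_n=\{(X_i,Y_i)\}_{i\le n}$ and the test point $(X,Y)$ are i.i.d. from $P$ and independent of $W$. We write $Z=F(X)$. Unlike in [10], probabilities include the draw of $W$. Once $W$ is drawn, the score is deterministic.

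The main outside ingredient is the transversality method from the theory of projections, developed by Marstrand [16], Kaufman [12], and Peres and Schlag [18]. Section 5 covers further literature. Proofs are in the Appendix, in the order of the statements.

## 2 Calibration for a random score

### 2.1 Injective calibration

A post-hoc algorithm sees $(W,\mathcal D_n)$ and returns a map $m_n:\mathbb R\to[0,1]$, giving the predictor $h_n=m_n\circ F$. The algorithm is *injective* if $m_n$ always is. Its calibration error at the test point is
$$e_n=\big|\mathbb E[Y\mid W,\mathcal D_n,h_n(X)]-h_n(X)\big|.$$
The expected calibration error (ECE) of $h_n$ is $\mathbb E[e_n\mid W,\mathcal D_n]$. Following [10], the algorithm is *$(\varepsilon,\alpha)$-calibrated* if $P(e_n\le\varepsilon)\ge1-\alpha$.

For $g\in L^2(\mu)$, put $\Pi g=\mathbb E[g(X)\mid W,Z]$. Thus $\Pi\eta$ is the calibration curve of $F$ evaluated at $Z$. A data-dependent interval $C_n(z)\subseteq[0,1]$ is a *$(1-\alpha)$-confidence interval (CI) with respect to $F$* if $P(\Pi\eta\in C_n(Z))\ge1-\alpha$.

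**Proposition 1.** *An injective algorithm has $e_n=|m_n(Z)-\Pi\eta|$. Every measurable map $\mathbb R\to[0,1]$ is a uniform limit of injective ones.*

Injective calibration is therefore the same problem as estimating the unbinned curve. We call the small modification that makes a map injective *tie-breaking*. The resulting map need not be monotone, since the curve need not be.

### 2.2 Twins and generic scores

**Definition 1 (Twin, exposure).** A *twin* of $X$ is a conditionally independent copy $X'$ of $X$ given $(W,Z)$. The *exposure* of the score is
$$\rho=P\big(X'=X\ \text{ and }\ \mu(\{X\})=0\big).$$

The twin is a fresh draw from the level set through $X$. So $\rho$ is the chance of re-identifying the input by sampling from its posterior given the score. Atoms are excluded because their labels are eventually observed many times.

**Definition 2 (Generic score).** A score is *transversal* if
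$$\kappa(x,x')=\sup_{r>0}\frac1r P\big(|F(x)-F(x')|\le r\big)$$
is bounded on $\{\operatorname{dist}(x,x')\ge\delta\}$ for every $\delta>0$. It is *generic* if the law of $W$ is absolutely continuous with respect to a law that makes it transversal.

For $F(x)=\langle\theta,x\rangle$ on $\mathbb R^d$ with standard Gaussian $\theta$, we have $\kappa(x,x')\le1/\|x-x'\|$. Hence a linear score is generic whenever $\theta$ has a density, however concentrated.

### 2.3 When can binning be avoided?

Table 1 gives the answer. Its first row is a sharp squared-error form of the impossibility theorem of [10]. In the last row, that impossibility reappears as the case $d=1$.

| Score | Features | Minimax error of injective methods |
|---|---|---|
| Fixed | $f(X)$ nonatomic | squared error $\to1/4$ |
| Generic | any fixed $\mu$ | squared error $\to\rho/4$ |
| Linear, Gaussian weights | $s$-regular, $s>1$ | ECE $\asymp n^{-(s-1)/(2s)}$ |
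| Ridge logistic regression on $n$ points | bounded density in $\mathbb R^d$ | ECE $\asymp n^{-(d-1)/(4d)}$ |

*Table 1: Each error is the worst case over all labelings.*

## 3 Characterizing injective calibration

Fix $\mu$ and the law of $W$, and define
$$R_n=\inf_{\text{injective algorithms}}\ \sup_\eta\ \mathbb E\,e_n^2 .$$
Section 3.1 finds the limit of $R_n$ for every score, and Section 3.2 evaluates it for generic scores. Section 3.3 turns the result into a condition on dimension, and then lets the law of $W$ depend on $\eta$ through training.

### 3.1 Relating calibration, confidence intervals and ECE estimation

Let $Q(g)=\mathbb E(\Pi g)^2=\mathbb E[g(X)g(X')]$, and define
$$\gamma=\sup\Big\{\limsup_{j\to\infty}Q(\eta_j-\eta)\ :\ \eta_j,\eta\text{ labelings},\ \eta_j\to\eta\text{ weakly in }L^2(\mu)\Big\}.$$
A sample of fixed size cannot detect the difference between $\eta_j$ and its weak limit as $j\to\infty$. The number $\gamma$ measures how much of this difference survives averaging over level sets.

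**Theorem 1.** *For every feature law and every random score, $R_n\ge\gamma$ for all $n$, and $R_n\to\gamma$. One injective algorithm, which uses only the pairs $(F(X_i),Y_i)$, attains the limit in all cases.*

The same number governs confidence intervals and the measurement of calibration.

**Corollary 1.** *The following are equivalent.*

*(a) $\gamma=0$.*

*(b) There is an injective algorithm such that, for each $\alpha\in(0,1)$ and some $\varepsilon_n\to0$, it is $(\varepsilon_n,\alpha)$-calibrated for all $\eta$.*

*(c) For each $\alpha\in(0,1)$ there are $(1-\alpha)$-CIs with respect to $F$, valid for all $\eta$, with $\sup_\eta\mathbb E|C_n(Z)|\to0$.*

*(d) For each injective map $m$, possibly depending on $W$, the ECE of $m\circ F$ has an estimator whose mean absolute error tends to zero uniformly in $\eta$.*

### 3.2 The exact limit for generic scores

**Theorem 2.** *For every feature law and every generic score,*
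$$\lim_{n\to\infty}R_n=\gamma=\rho/4 .$$
*For a fixed score $f$, the limit is instead one quarter of the mass of the nonatomic part of the law of $f(X)$.*

A fixed score is hard as soon as its values are spread continuously. A generic score is hard only to the extent that its level sets single out individual inputs.

The key step is a structural fact: away from the diagonal, the law of $(X,X')$ is absolutely continuous with respect to $\mu\otimes\mu$. This holds even when the law of $Z$ is singular. Fine oscillations of the labeling at two distinct twins are therefore asymptotically uncorrelated.

### 3.3 The transition at dimension one

Let $\mathcal X_c=\{x:\mu(\{x\})=0\}$.

**Corollary 2.** *Let $F(x)=\langle\theta,x\rangle$ on $\mathbb R^d$, where $\theta$ has a density.*

*(a) If $\int_{\mathcal X_c}\|x-x'\|^{-1}d\mu(x')<\infty$ for $\mu$-almost every $x\in\mathcal X_c$, then $R_n\to0$.*

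*(b) If $\mu$ is nonatomic and is carried by a set of zero one-dimensional Hausdorff measure, then $R_n\to1/4$.*

Condition (a) holds if almost every $x$ satisfies $\mu(B(x,r))=O(r^s)$ for some $s>1$. In particular, *it suffices that two coordinates of $X$ have a joint density*. Condition (b) covers nonatomic laws on sets of Hausdorff dimension below one.

At dimension one, intermediate values occur. For the uniform law on a circle, each level set consists of two equally likely points. So $\rho=1/2$ and $R_n\to1/8$.

The positive result extends to trained networks. Let $F_w(x)=\langle\theta,\phi_v(x)\rangle$ with $w=(v,\theta)\in\mathbb R^p$. Training starts from a random point with bounded density and takes $T$ steps $w\leftarrow w-\zeta\nabla L_t(w)$. The losses $L_t$ are independent of the starting point, and may depend in any way on the training data and minibatches.

**Corollary 3.** *Suppose that all iterates stay in a fixed ball on which each $\nabla L_t$ is $\beta$-Lipschitz, with $\zeta\beta<1$. Suppose that for Lebesgue-almost every $v$, the law of $\phi_v(X)$ satisfies condition (a) of Corollary 2. Then the algorithm of Theorem 1, applied to the trained network, has $\sup_\eta\mathbb E\,e_n^2\to0$.*

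## 4 Achieving calibration without binning

All three results of this section use one estimator. For a cutoff $\Omega>0$ and $Z_i=F(X_i)$, set
$$\hat q_y(z)=\frac1n\sum_{i:Y_i=y}\frac{\sin(\Omega(z-Z_i))}{\pi(z-Z_i)},\qquad \hat m=\frac{\hat q_1^+}{\hat q_0^++\hat q_1^+},\tag{2}$$
where $+$ denotes the positive part, and $\hat m=1/2$ where its denominator vanishes. Let $c_y(\omega)=\mathbb E[\mathbf 1\{Y=y\}e^{i\omega Z}\mid W]$.

**Proposition 2.** *Suppose $Z$ lies in an interval $I$ determined by $W$, with $\mathbb E|I|\le\Lambda$. Then*
$$\mathbb E|\hat m(Z)-\Pi\eta|\le\sqrt{\Lambda\Big(\frac{\Omega}{\pi n}+H\Big)},\qquad H=\frac1{2\pi}\,\mathbb E\int_{|\omega|>\Omega}\big(|c_0|^2+|c_1|^2\big)\,d\omega .$$
*If $Z\in K^{-1}\mathbb Z$ and $\Omega\le\pi K$, the bound also holds with the integral restricted to $\Omega<|\omega|\le\pi K$, and with $|I|$ read as $K^{-1}$ times the number of lattice points in $I$.*

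### 4.1 Optimal rates given Gaussian weights

A law $\mu$ on the unit ball of $\mathbb R^d$ is *$s$-regular* if, for some $A\ge1$,
$$A^{-1}r^s\le\mu(B(x,r))\le Ar^s\quad\text{for all }x\in\operatorname{supp}\mu\text{ and }0<r\le1.$$
Examples are densities bounded above and below on a compact smooth $s$-dimensional submanifold. The dimension $s$ need not be an integer.

**Theorem 3.** *Let $F(x)=\langle\theta,x\rangle$ with $\theta\sim N(\theta_0,\sigma^2I)$ and $\sigma>0$. For every $s$-regular $\mu$ with $s>1$,*
$$\inf_{\text{injective algorithms}}\ \sup_\eta\ \mathbb E\,e_n\ \asymp\ n^{-(s-1)/(2s)} .$$
*The upper bound needs only $P(\|X-\tilde X\|\le r)\le Ar^s$ for all $r>0$, where $\tilde X$ is an independent copy of $X$. Its constant is $C_{A,s}(\|\theta_0\|/\sigma+\sqrt d)^{1/2}$.*

The exponent improves with dimension and approaches the parametric value $1/2$.

### 4.2 Calibration of logistic regression with no added noise

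The sampling noise of the training set is already enough. Given $N$ training points, independent of $\mathcal D_n$, let $W=(\hat\theta,\hat b)$ minimize
$$L(\theta,b)=\frac1N\sum_{i=1}^N\big[\log(1+e^{t_i})-Y_it_i\big]+\frac\lambda2(\|\theta\|^2+b^2),\qquad t_i=\langle\theta,X_i\rangle+b.$$
The score is the fitted probability $F(x)=\operatorname{sig}(\langle\hat\theta,x\rangle+\hat b)$, where $\operatorname{sig}(t)=1/(1+e^{-t})$. Let $\mathcal P$ contain all distributions whose features lie in the unit ball of $\mathbb R^d$ and have density at most $A$. The logistic model may be arbitrarily wrong.

**Theorem 4.** *Fix $d\ge1$, $\lambda>0$ and $A\ge(\sqrt d/2)^d$. There is an $N_0$ such that for $N_0\le N\le n$,*
$$\inf_{\text{injective algorithms}}\ \sup_{P\in\mathcal P}\ \mathbb E\,e_n\ \asymp\ \Big(\frac{\sqrt N}{n}\Big)^{(d-1)/(2d)} .$$
*The constants and $N_0$ depend only on $d,\lambda,A$. The upper bound holds for all $N$ and $n$. The lower bound holds even if the algorithm knows $\mu$ and sees the training set.*

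For $N=n$ the error is of constant order when $d=1$, of order $n^{-1/8}$ when $d=2$, and of order $n^{-1/6}$ when $d=3$. More training data makes the worst case harder, because the fitted direction becomes more predictable.

### 4.3 Distribution-free calibration using unlabeled data

A condition on features can be checked without labels, down to a finite scale. This gives a procedure that is valid for every $P$.

Fix a predictor $f:\mathcal X\to[0,1]$, a representation $\phi:\mathcal X\to\mathbb R^d$ with $\|\phi\|\le1$, and $\sigma>0$. Draw $G\sim N(0,I)$ and $U\sim\operatorname{Unif}[0,1)$ independently, once. The perturbed score, stored at resolution $K$, is
$$F_K(x)=\frac1K\Big\lfloor K\big(f(x)+\sigma\langle G,\phi(x)\rangle\big)+U\Big\rfloor .$$
It satisfies $\mathbb E|F_K(x)-f(x)|\le\sigma+1/K$. Given $\varepsilon,\alpha\in(0,1)$ and $n_u$ further independent unlabeled points, set
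$$\Lambda=3+2\sigma\sqrt d,\qquad \tau=\frac{\alpha^2\varepsilon^2}{48\Lambda},\qquad K_0=n\tau,\qquad K_1=\tau\Big(\frac{\alpha n_u}{25}\Big)^2 .$$
Let $\hat H_K$ be the average, over pairs of unlabeled points with distinct indices, of
$$g_K(x,x')=\frac1\pi\int_{\pi K_0}^{\pi K}\exp\big(-\sigma^2\omega^2\|\phi(x)-\phi(x')\|^2/2\big)\,d\omega .$$
Choose the largest $\hat K\in[K_0,K_1]$ with $\hat H_{\hat K}\le\tau$. Apply (2) to $F_{\hat K}$ with $\Omega=\pi K_0$, and break ties to within $\varepsilon/2$. Call the result $h_n$. Here $W=(G,U,\hat K)$.

**Theorem 5.** *Suppose $1\le K_0\le K_1$.*

*(a) For every distribution $P$, the procedure is $(\varepsilon,\alpha)$-calibrated, and $[h_n-\varepsilon,h_n+\varepsilon]\cap[0,1]$ is a $(1-\alpha)$-CI with respect to $F_{\hat K}$.*

*(b) If $P(\|\phi(X)-\phi(\tilde X)\|\le r)\le Ar^s$ for some $s>1$ and all $r>0$, then for every $n_u$,*
$$P(\hat K<K_1)\le C_{A,s}(\sigma\tau)^{-s}n^{1-s}.$$

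The fallback $K_0$ has order $n\varepsilon^2$, as for histogram binning. Under (b), a fixed number of labels supports resolution of order $n_u^2\varepsilon^2$, however large $n_u$ is.

This is impossible for a fixed score. If the score is uniform on $K$ values and the labels are noisy, every valid CI has expected width at least of order $\min(K^{1/4}/\sqrt n,1)$, even when $\mu$ is known [14]. We have not optimized the constants in Theorem 5.

## 5 Other related work

The impossibility theorem of [10] builds on Barber [3]. It was extended by Lee and Barber [14] and Rossellini et al. [19]; see also [1, Chapter 12]. Rossellini et al. show that a guarantee over all distributions limits the effective number of output values to the square of the sample size. Our results are consistent with this. Theorems 1–4 restrict the feature law, and the resolution in Theorem 5 is at most quadratic in the total sample size.

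Earlier positive results take three main routes. Some assume that the calibration curve is smooth, monotone or of bounded variation [8, 13, 21], which restricts the labeling. Some add fresh noise to each prediction [7, 8]. Others change the measure of miscalibration [4, 6, 19]. We keep the ECE, arbitrary labelings and deterministic predictions. Li and Sur [15] calibrate high-dimensional linear classifiers, assuming Gaussian features and a generalized linear model for the labels.

That typical projections are regular is an old idea, both in statistics [11] and in geometric measure theory, where dimension one is Marstrand's threshold [16]. The Fourier bound in Theorem 3 is the energy argument of [12, 18]. The one in Theorem 4 is the smoothing property of the Radon transform [17]. The almost-sure injectivity behind Corollary 2(b) is due to Barański, Gutman and Śpiewak [2]. Studying an estimator's density through its estimating equation goes back at least to Skovgaard [20]. The variance bound in Theorem 5 adapts the analysis of collision statistics [9].

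What we add is the exact minimax limit, its evaluation through twins, the matching rates, and the distribution-free procedure.

## 6 Conclusion

For a generic score, injective calibration under arbitrary labels is possible exactly when the score has zero exposure. The same condition decides whether confidence intervals shrink and whether the unbinned ECE can be estimated. For linear scores, features of any dimension above one suffice.

**Takeaway message.** The case for binning is weaker for learnt scores than for fixed ones. When features have more than one dimension, the randomness of training can supply the averaging that binning was meant to provide.

## 7 Broader impact

These results support auditing a continuous risk score at its deployed resolution, but three limits matter in applications. The guarantees average over the weights, so they do not cover a population that adapts to a published model. They do not show that Platt scaling or any other fixed family is calibrated, only that its ECE can be measured. Finally, Corollary 3 gives no useful rate for deep networks.

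# Appendix

Three quoted results are collected in Appendix D. The constants $c,C>0$ may change from line to line and never depend on sample sizes.

## A Proof of Proposition 1

If $m_n$ is injective, then $(W,\mathcal D_n,h_n(X))$ and $(W,\mathcal D_n,Z)$ generate the same $\sigma$-algebra. Since $\mathcal D_n$ is independent of $(W,X,Y)$, the conditional mean of $Y$ given this $\sigma$-algebra is $\Pi\eta$.

For a map $m$ and an integer $\ell\ge1$, let
$$m^{(\ell)}(z)=\frac{\min(\lfloor\ell m(z)\rfloor,\ell-1)+\operatorname{sig}(z)}{\ell}.$$
This lies in $(0,1)$ and is within $1/\ell$ of $m(z)$. The fractional part of $\ell m^{(\ell)}(z)$ determines $z$. ∎

## B Proofs of results in Section 3

Let $\Pi_kg=\mathbb E[g(X)\mid W,\lfloor2^kZ\rfloor]$ and $D_k(g)=\mathbb E(\Pi g-\Pi_kg)^2$. Then $\sqrt{D_k}$ is a seminorm and $D_k\le Q$. By martingale convergence, $D_k(g)\downarrow0$ for each $g$.

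We use one elementary fact about weak convergence:

(W) If finitely many uniformly bounded sequences converge weakly in $L^2(\mu)$, then the integral of their tensor product against any integrable function converges to that of the tensor product of the limits.

This is clear for products of bounded functions, whose linear span is dense in $L^1$.

### B.1 Proof of Theorem 1

**Lower bound.** Let $\eta_j\to\eta$ weakly, and put $d_j=\eta_j-\eta$. Consider any algorithm. For a fixed dataset $D$, let $m_D$ be its prediction, viewed as a function of $(W,Z)$. Expanding the square gives
$$\mathbb E(m_D-\Pi\eta_j)^2\ge Q(d_j)-2t_j(D),\qquad t_j(D)=\mathbb E[(m_D-\Pi\eta)\,d_j(X)].$$
We have $|t_j|\le1$, and $t_j(D)\to0$ for every $D$ by weak convergence.

Under every labeling, the law of $\mathcal D_n$ is bounded by the finite measure $(\mu\otimes\text{counting measure})^n$. By dominated convergence, $\mathbb E_{\eta_j}|t_j(\mathcal D_n)|\to0$. Hence
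$$\sup_\eta\mathbb E(m_n(Z)-\Pi\eta)^2\ge\gamma\tag{3}$$
for every algorithm. Proposition 1 gives $R_n\ge\gamma$.

**Upper bound.** Let $k=\lfloor\frac12\log_2n\rfloor$. Let $\hat\pi(z)$ be the mean calibration label in the dyadic interval of length $2^{-k}$ containing $z$, or $1/2$ if that interval contains no data. By orthogonality,
$$\mathbb E(\hat\pi(Z)-\Pi\eta)^2=\mathbb E(\hat\pi(Z)-\Pi_k\eta)^2+D_k(\eta).$$

Given $W$, an interval of probability $p$ contains $S\sim\operatorname{Bin}(n,p)$ points. Its mean squared error is at most $\frac14\mathbb E[1/\max(S,1)]\le1/(2np)$. So for every integer $\ell\ge1$, the first term is at most $\ell2^k/n+P(|Z|\ge\ell)$. It tends to zero uniformly in $\eta$.

The numbers $\sup_\eta D_k(\eta)$ decrease to a limit $b$. Choose labelings $\eta_k$ with $D_k(\eta_k)\to b$. Labelings form a bounded closed convex subset of $L^2(\mu)$, so a subsequence converges weakly to a labeling $\eta$. For $k\ge l$,
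$$\sqrt{D_k(\eta_k)}\le\sqrt{D_l(\eta_k)}\le\sqrt{D_l(\eta)}+\sqrt{Q(\eta_k-\eta)}.$$
Let $k\to\infty$ along the subsequence, and then let $l\to\infty$. This gives $b\le\gamma$. Breaking the ties of $\hat\pi$ to within $1/n$ yields the required algorithm. ∎

### B.2 Proof of Corollary 1

Theorem 1 and Markov's inequality give (a)⇒(b). For (b)⇒(c), use the intervals $m_n\pm\varepsilon_n$ and Proposition 1. Under (c), the midpoints have mean squared error at most $\alpha+\mathbb E|C_n(Z)|$. Then (3) gives $\gamma\le\alpha$ for every $\alpha$, which is (a).

For (a)⇒(d), compute $\hat\pi$ on half of the data and average $|m(Z_i)-\hat\pi(Z_i)|$ over the other half. The mean absolute error is at most $\mathbb E|\hat\pi(Z)-\Pi\eta|+C/\sqrt n$.

Finally, suppose $\gamma>0$. Take $\eta_j\to\eta$ weakly with $Q(\eta_j-\eta)\to q>0$. Let $m$ be injective and uniformly within $q/4$ of the calibration curve under $\eta$. Its mean ECE under $\eta$ is at most $q/4$. Under $\eta_j$ it is at least
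$$\mathbb E|\Pi(\eta_j-\eta)|-q/4\ \ge\ Q(\eta_j-\eta)-q/4\ \to\ 3q/4 .$$
By (W), the mean of any $[0,1]$-valued estimator under $\eta_j$ converges to its mean under $\eta$. Its worst-case error is therefore at least $q/4$ for every $n$, and (d) fails. ∎

### B.3 Proof of Theorem 2

Let $M$ be the law of $(X,X')$.

**Lemma 1.** *If $\kappa$ is $\mu\otimes\mu$-integrable on a Borel rectangle $V_1\times V_2$, then $M\ll\mu\otimes\mu$ on that rectangle.*

*Proof.* Let $M_k$ be the joint law of $X$ and a conditionally independent copy given $(W,\lfloor2^kZ\rfloor)$. Let $p_k$ be the $\mu$-measure of the set
$$\{x':\lfloor2^kF(x')\rfloor=\lfloor2^kZ\rfloor\}.$$
Given $(W,X)$, the copy has $\mu$-density $1/p_k$ on this set and zero elsewhere.

Fix $\delta>0$ and an integer $\ell\ge1$. There are $2\ell2^k$ dyadic intervals of length $2^{-k}$ in $[-\ell,\ell)$, so
$$P(p_k<\delta2^{-k})\le2\ell\delta+P(|Z|\ge\ell).$$
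Outside this event, the density of the copy at $x'$ is at most $\delta^{-1}2^k\,\mathbf 1\{|F(X)-F(x')|\le2^{-k}\}$. Average over $W$, which is independent of $X$. For every Borel set $E$ we obtain
$$M_k(E)\le2\ell\delta+P(|Z|\ge\ell)+\frac1\delta\int_E\kappa\,d(\mu\otimes\mu).\tag{4}$$

By martingale convergence,
$$M_k(E_1\times E_2)=\mathbb E[\Pi_k\mathbf 1_{E_1}\,\Pi_k\mathbf 1_{E_2}]\to M(E_1\times E_2).$$
So $M$ satisfies (4) on finite disjoint unions of rectangles. Inside $V_1\times V_2$, both $M$ and $\kappa\,d(\mu\otimes\mu)$ are finite measures. The monotone class theorem extends the inequality to all Borel subsets of $V_1\times V_2$. If $(\mu\otimes\mu)(E)=0$, let $\delta\to0$ and then $\ell\to\infty$ to get $M(E)=0$. ∎

The complement of the diagonal is a countable union of rectangles whose two sides are a positive distance apart. For a transversal score, Lemma 1 therefore gives $M\ll\mu\otimes\mu$ off the diagonal.

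The law of $(X,X')$ given $W=w$ does not depend on the law of $W$. Hence $M$-null sets remain null when the law of $W$ is replaced by one that is absolutely continuous with respect to it. The conclusion thus holds for all generic scores.

Write $M=M_0+M_1$, where $M_1$ is the restriction of $M$ to $\{(x,x):x\in\mathcal X_c\}$. The remaining diagonal points are atoms of $\mu\otimes\mu$, so $M_0\ll\mu\otimes\mu$. The marginal of $M_1$ is at most $\mu$. It therefore equals $a\,d\mu$ for a function $0\le a\le1$ that vanishes off $\mathcal X_c$ and has $\int a\,d\mu=\rho$.

Let $\eta_j\to\eta$ weakly. By (W), the contribution of $M_0$ to $Q(\eta_j-\eta)$ vanishes in the limit, so
$$Q(\eta_j-\eta)=\int a\,(\eta_j-\eta)^2\,d\mu+o(1).\tag{5}$$
Since $\eta_j^2\le\eta_j$, the integral is at most
$$\int a\,(\eta_j-2\eta_j\eta+\eta^2)\,d\mu\ \to\ \int a\,\eta(1-\eta)\,d\mu\ \le\ \rho/4 .$$

For the reverse inequality, repeatedly halve $\mathcal X_c$ in measure. This gives orthogonal functions $r_j$ equal to $\pm1$ on $\mathcal X_c$ and zero elsewhere. The labelings $\eta_j=(1+r_j)/2$ converge weakly to $1/2$, and (5) tends to $\rho/4$. So $\gamma=\rho/4$.

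For a fixed $f$, the map $\Pi$ preserves weak convergence, and every $[0,1]$-valued function of $Z$ is a labeling. So $\gamma$ can be computed with $Z$ as the feature and the identity as the score. There $M$ lives on the diagonal, and (5) holds with $a$ equal to the indicator of the non-atoms of $Z$. ∎

### B.4 Proof of Corollary 2

By the remark on null sets above, we may take $\theta$ standard Gaussian. Then $\kappa(x,x')\le1/\|x-x'\|$.

(a) Let $V_\ell\subseteq\mathcal X_c$ be the set where the integral in the statement is at most $\ell$. Lemma 1 applies to $V_\ell\times\mathcal X_c$, in which the diagonal is $\mu\otimes\mu$-null. Letting $\ell\to\infty$ gives $\rho=0$.

The sufficient condition $\mu(B(x,r))=O(r^s)$ follows by summing over dyadic annuli. If two coordinates have a joint density, its maximal function is finite almost everywhere, which gives this condition with $s=2$.

(b) By inner regularity, take a $\sigma$-compact set $S$ of zero length with $\mu(S)=1$. Fix $x$ and $\delta,R>0$. Cover $S\setminus B(x,\delta)$ by balls $B(y_i,r_i)$ centered in that set, with $\sum r_i$ arbitrarily small.

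If $\|\theta\|\le R$ and the level set through $x$ meets the $i$th ball, then $|\langle\theta,y_i-x\rangle|\le Rr_i$. The union of these events has probability at most $R\sum r_i/\delta$. So almost surely the level set through $x$ meets $S$ in no other point. By Fubini's theorem, $X'=X$ almost surely, and $\rho=1$. ∎

### B.5 Proof of Corollary 3

Condition on the losses. On the ball, each update map $\Psi$ satisfies $\|\Psi(w)-\Psi(w')\|\ge(1-\zeta\beta)\|w-w'\|$. It therefore multiplies the maximum of a density by at most $(1-\zeta\beta)^{-p}$. Thus $W$ lies in the ball and has a density bounded by a constant that does not depend on $\eta$.

Let $r_n(w,\eta)\le1$ be the mean squared calibration error of the algorithm for the score $F_w$. It suffices to show that $\iint r_n((v,\theta),\eta_n)\,d\theta\,dv\to0$ over a product of balls, for every sequence $\eta_n$.

For fixed $v$, both the algorithm and its target depend only on the law of $(\phi_v(X),Y)$ and samples from it. The inner integral tends to zero for almost every $v$, by Theorem 1 and Corollary 2(a) with $\theta$ uniform on its ball. Dominated convergence completes the proof. ∎

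## C Proofs of results in Section 4

### C.1 Proof of Proposition 2

Assume $H<\infty$. Then almost surely the measure $P(Y=y,\,Z\in\cdot\mid W)$ has a density $q_y\in L^2$, and the calibration curve is $q_1/(q_0+q_1)$.

The Fourier transform of $\hat q_y$ is the empirical version of $c_y$ on $[-\Omega,\Omega]$ and zero elsewhere. At each frequency, the variances for $y=0$ and $y=1$ sum to at most $1/n$. By Plancherel's theorem,
$$\mathbb E\sum_y\|\hat q_y-q_y\|_2^2\le\frac\Omega{\pi n}+H .$$
Since $\hat m\,\hat q_0^+=(1-\hat m)\hat q_1^+$,
$$(q_0+q_1)\Big|\hat m-\frac{q_1}{q_0+q_1}\Big|=\big|\hat m(q_0-\hat q_0^+)-(1-\hat m)(q_1-\hat q_1^+)\big|\le\Big(\sum_y(\hat q_y-q_y)^2\Big)^{1/2}.$$
Integrate over $I$, take expectations, and apply Cauchy–Schwarz.

In the lattice case, use densities with respect to $K^{-1}$ times counting measure. Fourier inversion and Parseval's identity then hold on $[-\pi K,\pi K]$ with the same factor $1/(2\pi)$, and the proof is unchanged. ∎

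### C.2 Proof of Theorem 3

**Upper bound.** With an independent copy $(\tilde X,\tilde Y)$,
$$\mathbb E\sum_y|c_y(\omega)|^2=\mathbb E\big[\mathbf 1\{Y=\tilde Y\}e^{i\omega(F(X)-F(\tilde X))}\big]\le\psi(\omega):=\mathbb E\,e^{-\sigma^2\omega^2\|X-\tilde X\|^2/2}.\tag{6}$$
The inequality follows by averaging over $\theta$ first. Let $R$ be independent with $P(R\ge t)=e^{-t^2/2}$ for $t\ge0$. Then
$$\psi(\omega)=P\big(\|X-\tilde X\|\le R/(\sigma|\omega|)\big)\le A\,\mathbb E[R^s]\,(\sigma|\omega|)^{-s}.\tag{7}$$
So $H\le C_{A,s}\sigma^{-s}\Omega^{1-s}$. Apply Proposition 2 with $\Omega=n^{1/s}/\sigma$ and $\Lambda=2(\|\theta_0\|+\sigma\sqrt d)$, and break ties.

**Lower bound.** The next lemma also serves for Theorem 4.

**Lemma 2.** *Suppose $W$ and $m_n$ are functions of $n'$ labeled points in total and of independent randomness. Partition the support of $\mu$ into finitely many cells, each of mass at most $1/(2n')$. Let $\eta_0$ take values in $[1/4,3/4]$. On cell $V$, put $\eta=\eta_0+\xi_V/4$, with independent uniform signs $\xi_V$. Let $J$ be the number of cells with $w_V:=P(X\in V\mid W,Z)>0$. Then for every $B>0$, averaging also over the signs,*
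$$\mathbb E|m_n(Z)-\Pi\eta|\ge\frac{1/2-P(J>B)}{7\sqrt B}.$$

*Proof.* Condition on the labeled points, the independent randomness and $Z$. The signs of cells containing no labeled point remain independent and uniform. Write $\sum'$ for a sum over these cells. Then $\Pi\eta-m_n(Z)$ is a constant plus the symmetric variable $\frac14\sum'\xi_Vw_V$.

By symmetry, (D2) and Cauchy–Schwarz, its mean absolute value is at least
$$\frac1{4\sqrt3}\Big({\sum}'w_V^2\Big)^{1/2}\ge\frac{\sum'w_V}{7\sqrt J}.$$
Finally, $\sum'w_V\le1$. Its expectation is the probability that $X$ falls in a cell with no labeled point, which is at least $1/2$. ∎

Let $r=(2An)^{-1/s}$. Take a maximal set of points $x_i\in\operatorname{supp}\mu$ with pairwise distances greater than $r$. The balls $B(x_i,r/2)$ are disjoint, so there are at most $A(2/r)^s$ points. Their Voronoi cells in the support lie in the balls $B(x_i,r)$, and so have mass at most $1/(2n)$.

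We have $J\le\bar J(Z)$, where $\bar J(z)=\#\{i:|\langle\theta,x_i\rangle-z|\le r\|\theta\|\}$. Also $\int\bar J\,dz\le C\|\theta\|r^{1-s}$.

By (6), (7) and $s>1$, the density $p$ of $Z$ given $\theta$ satisfies $\mathbb E\|p\|_2^2<\infty$. Cauchy–Schwarz and Markov's inequality give
$$P(J>B)\le\big(\mathbb E\|p\|_2^2\cdot\mathbb E\operatorname{Leb}\{\bar J>B\}\big)^{1/2}\le C\,(r^{1-s}/B)^{1/2}.$$
Take $B$ to be a large constant multiple of $r^{1-s}$, so that this is at most $1/4$. Lemma 2 with $\eta_0=1/2$ gives error at least $c\,r^{(s-1)/2}$, which has the required order. ∎

### C.3 Proof of Theorem 4

**Lemma 3.** *Let $d\ge2$ and $P\in\mathcal P$. Almost surely $\hat\theta\ne0$. The direction $\hat u=\hat\theta/\|\hat\theta\|$ has density at most $CN^{(d-1)/2}$ with respect to the uniform law on the sphere.*

*Proof.* Here $(X_i,Y_i)$ are the training points. Fix a unit vector $u$, put $k=d-1$, and write $X_i=T_iu+X_i^\perp$ with $X_i^\perp\perp u$.

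Let $(a_u,b_u)$ minimize $L(au,b)$. This restricted fit depends only on the pairs $(T_i,Y_i)$. Since $L(0,0)=\log2$, both the restricted and the full fit have norm at most $R=(2\log2/\lambda)^{1/2}$.

The gradient of $L$ is $\beta$-Lipschitz with $\beta=\lambda+1/2$, so $\|\nabla L\|^2\le2\beta(L-\min L)$. Suppose $\hat\theta$ is within distance $r$ of the line $\mathbb Ru$. Comparing with the projection of $\hat\theta$ on that line gives $L(a_uu,b_u)\le\min L+\beta r^2/2$. Hence $\|\nabla L(a_uu,b_u)\|\le\beta r$. The part of the $\theta$-gradient orthogonal to $u$ then satisfies
$$\Big\|\sum_{i=1}^N\Delta_iX_i^\perp\Big\|\le N\beta r,\qquad \Delta_i=\operatorname{sig}(a_uT_i+b_u)-Y_i .\tag{8}$$

Condition on all pairs $(T_i,Y_i)$. The residuals $\Delta_i$ are now fixed, with $|\Delta_i|\ge\operatorname{sig}(-\sqrt2R)$. The vectors $X_i^\perp$ are independent, with densities at most $A/p_i$. Here $p_i$ is the joint density of $(T_i,Y_i)$ on $[-1,1]\times\{0,1\}$, evaluated at the observed pair. In particular, $\mathbb E[1/p_i]\le4$.

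By (D1) and the convexity of $t\mapsto t^{-k/2}$, the sum in (8) has conditional density at most
$$C\Big(\sum_ip_i^{2/k}\Big)^{-k/2}\le CN^{-k/2}\cdot\frac1N\sum_i\frac1{p_i}.$$
So (8) has probability at most $CN^{-k/2}(Nr)^k=CN^{k/2}r^k$.

Letting $r\to0$ shows that $P(\hat\theta=0)=0$. If $\|\hat u-u\|\le r$, then $\hat\theta$ is within $Rr$ of $\mathbb Ru$. Thus every cap of radius $r$ has probability at most $CN^{k/2}r^k$. Differentiation of measures gives the claim. ∎

**Upper bound.** There is nothing to prove for $d=1$. For $d\ge2$, apply (2) to $\langle\hat u,x\rangle\in[-1,1]$, which is an injective function of the score.

Let $g_y$ be the density of $P(Y=y,\,X\in\cdot)$, and let $\hat g_y$ be its Fourier transform. Then $c_y(\omega)=\hat g_y(\omega\hat u)$ and $\sum_y\|g_y\|_2^2\le A$. Lemma 3, polar coordinates and Plancherel's theorem give
$$H\le CN^{(d-1)/2}\sum_y\int_{\|\xi\|>\Omega}\frac{|\hat g_y(\xi)|^2}{\|\xi\|^{d-1}}\,d\xi\le C\Big(\frac{\sqrt N}\Omega\Big)^{d-1}.$$
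Take $\Omega=(nN^{(d-1)/2})^{1/d}$ in Proposition 2, and break ties.

**Lower bound.** Let $\mu$ be uniform on the cube $[-d^{-1/2},d^{-1/2}]^d$, and let $\eta_0(x)=1/2+\operatorname{sign}(x_1)/4$. Put
$$j=\lceil\sqrt N\rceil,\qquad \ell=\lceil(4n/j)^{1/d}\rceil .$$
Cut the cube into $\ell^{d-1}$ equal columns parallel to the first axis, and cut each column into $j\ell$ equal boxes. Each box has mass at most $1/(4n)\le1/(2(n+N))$. Draw $\eta$ as in Lemma 2.

*Step 1 (The population fit).* Let $(\theta^\circ,b^\circ)$ minimize the expectation of $L$ under $\eta_0$. By uniqueness and reflection symmetry, only the first coordinate of $\theta^\circ$ can be nonzero. It is nonzero, because at $\theta=0$ the derivative in $\theta_1$ equals $-\mathbb E|X^{(1)}|/4$ for every $b$. Here $X^{(1)}$ is the first coordinate of $X$.

*Step 2 (The empirical fit).* The gradient $\nabla L(\theta^\circ,b^\circ)$ is an average of $N$ bounded terms. After averaging over the signs, each training point has labeling $\eta_0$, so each term has mean zero.

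The joint law of two training points agrees with the product law unless they share a box, which has probability at most $1/(4n)$. Thus
$$\mathbb E\|\nabla L(\theta^\circ,b^\circ)\|^2\le C/N+C/n\le C/N .$$
By strong convexity and Markov's inequality, $\|\hat\theta-\theta^\circ\|\le C/\sqrt N$ with probability at least $3/4$.

*Step 3 (Counting boxes).* On this event, for $N\ge N_0$, every level set is a graph $x_1=\text{affine}(x_2,\dots,x_d)$ with slope at most $C/\sqrt N$. Within a column, $x_1$ varies by at most $C/(\ell\sqrt N)$ on the level set. So the level set meets at most $C$ boxes of each column, and $J\le C\ell^{d-1}$.

Lemma 2 gives error at least $c\,\ell^{-(d-1)/2}$. Since $N\le n$, we have $\ell\le C(n/\sqrt N)^{1/d}$, and the bound follows. ∎

### C.4 Proof of Theorem 5

Let $H_K=\mathbb E\,g_K(X,\tilde X)$.

**Step 1 (Rounding does not increase the Fourier bound).** Fix $K\ge K_0$ and points $x,x'$. Let
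$$a=K\big(f(x)-f(x')+\sigma\langle G,\phi(x)-\phi(x')\rangle\big).$$
Given $G$, the integer $K(F_K(x)-F_K(x'))$ equals $j$ with probability $(1-|j-a|)^+$. The tent function has Fourier transform $\chi(t)=(\sin(t/2)/(t/2))^2\ge0$. By Poisson summation,
$$\sum_je^{itj}(1-|j-a|)^+=\sum_l\chi(t+2\pi l)\,e^{i(t+2\pi l)a}.$$
Setting $a=0$ shows that the coefficients on the right sum to one.

Take $t=\omega/K$ with $|\omega|\le\pi K$, so that $|t+2\pi l|\ge|t|$ for all $l$. Averaging over the Gaussian variable $a$ gives
$$\big|\mathbb E\,e^{i\omega(F_K(x)-F_K(x'))}\big|\le\exp\big(-\sigma^2\omega^2\|\phi(x)-\phi(x')\|^2/2\big).$$
By the identity in (6), the lattice version of $H$ is at most $H_K$.

The values of $F_K$ lie among at most $K(1+2\sigma\|G\|)+2$ consecutive lattice points. Proposition 2 therefore yields
$$\mathbb E|\hat m(Z)-\Pi\eta|\le\sqrt{\Lambda(\tau+H_K)}.\tag{9}$$

**Step 2 (The selected resolution is safe).** The kernel $g_K$ is positive semidefinite and takes values in $[0,K]$. Cauchy–Schwarz for this kernel gives
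$$\bar g(x):=\mathbb E\,g_K(x,\tilde X)\le\sqrt{KH_K}.$$
Hence $\mathbb E\,\bar g(X)^2\le H_K\sqrt{KH_K}$, and also $\mathbb E\,g_K^2\le KH_K$. By (D3) and Chebyshev's inequality, for $K>K_0$,
$$P(\hat H_K\le H_K/2)\le16(v+v^2),\qquad v=\frac{\sqrt{K/H_K}}{n_u}.$$

Both $H_K$ and $\hat H_K$ are continuous and increasing in $K$, and both vanish at $K_0$. If $H_{K_1}\le2\tau$, then $H_{\hat K}\le2\tau$ always.

Otherwise, let $K^*$ be the deterministic value with $H_{K^*}=2\tau$. The event $H_{\hat K}>2\tau$ implies $\hat K>K^*$, and so $\hat H_{K^*}\le\tau$. At $K^*$ we have $v\le\alpha/(25\sqrt2)$, so this event has probability at most $\alpha/2$.

**Step 3 (Conclusion).** Condition on the unlabeled sample. If $H_{\hat K}\le2\tau$, the right side of (9) is at most $\sqrt{3\Lambda\tau}=\alpha\varepsilon/4$. By Markov's inequality, $|\hat m(Z)-\Pi\eta|$ then exceeds $\varepsilon/2$ with probability at most $\alpha/2$. Tie-breaking adds at most $\varepsilon/2$. A union bound and Proposition 1 prove (a).

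For (b), Markov's inequality and (7), applied to $\phi(X)$, give
$$P(\hat K<K_1)=P(\hat H_{K_1}>\tau)\le\frac{H_{K_1}}\tau\le\frac{C_{A,s}\,\sigma^{-s}(n\tau)^{1-s}}\tau.\qquad∎$$

## D Auxiliary results

**(D1) Bobkov and Chistyakov [5].** If independent random vectors in $\mathbb R^k$ have densities bounded by $A_1,\dots,A_N$, then their sum has density at most $e^{k/2}\big(\sum_iA_i^{-2/k}\big)^{-k/2}$.

**(D2) Khintchine's inequality.** For independent uniform signs $\xi_i$ and real numbers $w_i$, we have $\mathbb E|\sum_i\xi_iw_i|\ge\big(\frac13\sum_iw_i^2\big)^{1/2}$.

**(D3) Hoeffding's variance formula.** Let $\hat H$ be the average of a bounded symmetric kernel $g$ over pairs of $\ell\ge2$ i.i.d. points, and let $\bar g(x)=\mathbb E\,g(x,\tilde X)$. Then
$$\operatorname{Var}\hat H=\frac{4(\ell-2)\operatorname{Var}\bar g(X)+2\operatorname{Var}g(X,\tilde X)}{\ell(\ell-1)}\le\frac{4\,\mathbb E\,\bar g(X)^2}{\ell}+\frac{4\,\mathbb E\,g(X,\tilde X)^2}{\ell^2}.$$
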